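# Lower Bounds for Reinforcement Learning from Demonstrations with Coherent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many generative-model queries are needed to learn from demonstrations in a large Markov decision process with realizable and coherent linear features. With $n_\mu$ occupancy features and value parameters of radius $\beta$, the primal-dual method of Kamoutsi, Banjac and Lygeros reaches normalized accuracy $\varepsilon$ with about $\beta^2n_\mu/((1-\gamma)^2\varepsilon^2)$ queries. This is one factor of the horizon above the tabular rate. We prove that the factor cannot be removed: for $\beta$ between a constant and $1/(1-\gamma)$, every adaptive learner that returns a stationary policy needs $\Omega(\beta n_\mu/((1-\gamma)^2\varepsilon^2))$ queries. Learners that only sample one-step transitions from the features also need the full factor $\beta^2$. Conversely, a multiscale rollout estimator attains linear dependence on $\beta$, at the price of a larger power of $n_\mu$. Together, these results determine the optimal exponents of the radius and of the horizon.

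## 1. Introduction

In learning from demonstrations (LfD), an agent observes an expert instead of a cost signal. The apprenticeship formulation asks for a policy that compares as well as possible with the expert on every cost in a known class (Abbeel & Ng, 2004). For a finitely generated class, this is a linear program over occupancy measures (Syed et al., 2008). The program has one flow constraint per state, so large problems require function approximation.

Kamoutsi et al. (2021) approximate both the primal and the dual variables linearly and apply stochastic mirror descent. One of their two guarantees rests on the *coherence* condition of Bas-Serrano & Neu (2020), which says that the value features detect every violation of the flow constraints. Write $h=1-\gamma$. If the features are coherent and represent a primal-dual solution, their Theorem 1 and Lemma 6 give an $\varepsilon$-optimal stationary policy after

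$$
O\!\left(\frac{\beta^2 n_\mu\log(1/\delta)}{h^2\varepsilon^2}\right)\tag{1}
$$

queries. Here we omit logarithms of the numbers of features, and a second term that is dominated when $\varepsilon\le\beta/(h\sqrt{n_\mu})$. Costs are normalized by $h$, so (1) corresponds to $(1-\gamma)^{-4}$ on the conventional scale.

There are good reasons to suspect that (1) is loose. In tabular problems the optimal horizon factor is $h^{-1}$ (Azar et al., 2013), although the analyses of mirror descent give $h^{-2}$ there too (Cheng et al., 2020; Jin & Sidford, 2020). Moreover, the algorithm behind (1) uses the generative model in a limited way. It never deliberately repeats a query or follows a trajectory.

**Contributions.** We show that the horizon dependence of (1) belongs to the problem, while its dependence on $\beta$ belongs in part to the sampling scheme. The table gives the coefficient of $\varepsilon^{-2}$ for $\beta\le1/h$, up to logarithms. Theorems 1 and 2 state the parameter ranges.

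| Queries | Output policy | Lower bound (Theorem 1) | Upper bound |
|---|---|---|---|
| arbitrary | stationary | $n_\mu\,\beta\,h^{-2}$ | $n_\mu^5\,\beta\,h^{-2}$ (Theorem 2), and (1) |
| arbitrary | history-dependent | $n_\mu\,\beta^{4/3}h^{-5/3}$ | as above |
| one-step | either | $n_\mu\,\beta^2h^{-2}$ | $n_\mu\,\beta^2h^{-2}$, by (1) |

The first row is the problem posed by Kamoutsi et al. For fixed $\beta$, it shows that their bound is minimax optimal in $n_\mu$, $\gamma$, $\varepsilon$ and $\delta$, up to the omitted logarithms. It also shows that $\beta^2$ can be lowered to $\beta$ and no further. The second row shows that the tabular rate stays out of reach for any kind of output policy. The third shows that their algorithm is optimal in all five parameters among methods that sample as it does.

**Related works.** Linearly relaxed saddle-point methods were studied by Chen et al. (2018). Bas-Serrano & Neu (2020) introduced coherence and showed that the relaxation can fail without it. Ozdaglar et al. (2023) obtain an offline rate with horizon factor $h^{-2}$ under a related condition, namely that a function class contains the signs of the flow violations. Lower bounds for imitation learning have addressed the number of demonstrations (Rajaraman et al., 2020) and the $\varepsilon^{-2}$ cost of interaction (Moulin et al., 2025). We know of no earlier lower bound above the tabular rate for coherent features.

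The closest result is that of Xi & Xie (2026). Under value realizability and concentrability, they prove that offline learners need the factor $h^{-2}$, and that generative access reduces it to $h^{-1}$. Their lower bound relies on the learner rarely seeing a state twice. Under coherence, we find that $h^{-2}$ survives repeated queries and arbitrary rollouts.

Several of our tools are known. Hiding latent structure behind randomly named states follows Foster et al. (2022) and Krishnamurthy et al. (2025). The slow exit to absorbing states follows Azar et al. (2013). Our change of coordinates is analogous to potential-based shaping (Ng et al., 1999), and the vector in Lemma 2 is a dark state of the kind used in coupled quantum chains (Vitanov et al., 2017). The upper bound uses a comparator identity of Cheng et al. (2020), the total-variance argument (Sobel, 1982), and telescoping as in multilevel Monte Carlo (Giles, 2008).

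## 2. Preliminaries and Problem Setup

### 2.1 Basic Definitions and Notations

The simplex over a finite set $S$ is $\Delta_S$. An unmarked norm is the Euclidean norm or its operator norm. The notation $\tilde O$ hides powers of $\log(n_\mu n_c\beta/(h\varepsilon\delta))$. In the lower bounds, $C$ and $c$ denote positive constants that depend only on an integer $k$ and may change between occurrences.

### 2.2 Learning from Demonstrations

Consider a finite Markov decision process (MDP) with states $\mathcal X$, actions $\mathcal A$, transition law $P$, initial distribution $\nu_0$ and discount factor $\gamma=1-h$. For a policy $\pi$ and a cost $c$ with $\|c\|_\infty\le1$, set

$$
V_c^\pi(x)=h\,\mathbf E_x^\pi\sum_{t\ge0}\gamma^tc(x_t,a_t),\qquad \rho_c(\pi)=\langle\nu_0,V_c^\pi\rangle=\langle\mu_\pi,c\rangle,
$$

where $\mu_\pi$ is the normalized occupancy measure. Let $T_\gamma$ be the adjoint of the operator

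$$
(T_\gamma^*u)(x,a)=h^{-1}\Big(u(x)-\gamma\sum_yP(y|x,a)u(y)\Big).
$$

Every $\mu\in\Delta_{\mathcal X\times\mathcal A}$ induces a stationary policy $\pi_\mu(a|x)\propto\mu(x,a)$, chosen arbitrarily at states of zero mass. It is the occupancy measure of this policy exactly when $T_\gamma\mu=\nu_0$.

The true cost lies in the class $\mathcal C=\{c_w=\sum_iw_ic_i: w\in\Delta_{[n_c]}\}$. Given an expert $\pi_E$, define

$$
\delta_{\mathcal C}(\pi)=\max_i\big(\rho_{c_i}(\pi)-\rho_{c_i}(\pi_E)\big),\qquad\alpha^\star=\min_\pi\delta_{\mathcal C}(\pi).
$$

A minimizer $\pi_A$ is an *apprentice policy*. The dual program maximizes $\langle\nu_0,u\rangle-\rho_{c_w}(\pi_E)$ subject to $T_\gamma^*u\le c_w$ and $w\in\Delta_{[n_c]}$. Its value is also $\alpha^\star$.

### 2.3 Features and Learners

The columns $\phi_i$ of $\Phi$ are $n_\mu$ distributions on $\mathcal X\times\mathcal A$. The columns of $\Psi$ are $n_u$ functions from $\mathcal X$ to $[-1,1]$. Set

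$$
\Theta=\Delta_{[n_\mu]},\qquad\Lambda=\{\lambda:\|\lambda\|\le\beta/\sqrt{n_u}\},\qquad\mu_\theta=\Phi\theta,\qquad\pi_\theta=\pi_{\mu_\theta},
$$

where $\beta\ge2$. The bound (1) holds under the following two assumptions.

**Assumption 1 (Coherence).** For all $\theta\in\Theta$ and $\|u\|_\infty\le2$, some $\lambda\in\Lambda$ satisfies $\langle T_\gamma\mu_\theta-\nu_0,\,u-\Psi\lambda\rangle=0$.

**Assumption 2 (Realizability).** Some apprentice policy has occupancy measure $\Phi\theta_A$ with $\theta_A\in\Theta$. Some dual optimizer has the form $(\Psi\lambda_A,w_A)$, where $\lambda_A\in\Lambda$ and $\Psi\lambda_A$ is the optimal value function of $c_{w_A}$.

A *learner* knows $\mathcal X,\mathcal A,\nu_0,\gamma,\Phi,\Psi,\beta$ and the costs $c_i$, and it receives expert demonstrations. It makes at most $N$ adaptive queries, each returning a draw from $P(\cdot|x,a)$ at a pair of its choice. The budget $N$ may not depend on $|\mathcal X|$. The learner is *$(\varepsilon,\delta)$-correct* if, on every problem satisfying Assumptions 1 and 2, its output obeys

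$$
\rho_{c_{\rm true}}(\hat\pi)-\rho_{c_{\rm true}}(\pi_E)\le\alpha^\star+\varepsilon\tag{2}
$$

with probability at least $1-\delta$. It is *one-step* if every queried pair is a fresh draw from some adaptively chosen $\phi_i$. The algorithm of Kamoutsi et al. is one-step.

### 2.4 Technique Overview

Coherence makes flow violations visible, so a hard instance can only have very small ones. A first attempt is to let every wrong action push a hidden coordinate by $\varepsilon h$. This defeats one-step learners. A rollout, however, adds up $1/h$ such pushes, and comparing rollouts reveals the right action at the tabular rate.

We therefore need the pushes to accumulate for every wrong policy, without their sum revealing which actions were wrong. Section 3 builds a switched linear system with this property. There is a secret action for each of $k$ phases. After a change of coordinates, all actions produce the same drift, corrected at a single leaf of a large tree. A rollout can then gain a factor of only about $(\beta h)^{-1/2}$ over a single push, instead of $1/h$.

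Section 4 adds Gaussian noise and hides the system in a finite MDP. A visible bit with a tiny bias makes the features coherent. Balancing the information in this bit against the information in rollouts gives the rate $\beta h^{-2}$. Section 5 attains the same balance algorithmically.

## 3. The Linear Systems View

The proofs for this section are in Appendix A.

Fix integers $k,A\ge2$. Phases $j\in[k]$ are counted modulo $k$. Take a Euclidean space $\mathbb R^D$ with an orthonormal basis indexed by the words $\tau$ over $[A]$. The basis has a vector $y_\tau$ for $0\le|\tau|\le k$ and a vector $b_\tau$ for $1\le|\tau|\le k$. The *readout direction* is $\mathbf e=y_\emptyset$, and $\Pi=I-\mathbf e\mathbf e^\top$.

For parameters $0<g\le\omega$, put $g_1=g$ and $g_j=\omega/72$ for $j\ge2$. Define

$$
F=\sum_{\tau\ne\emptyset}\big(2b_\tau b_\tau^\top+b_\tau y_\tau^\top-y_\tau b_\tau^\top\big),\qquad K_{j,a}=\sum_{|\tau|=j-1}\big(y_\tau b_{\tau a}^\top-b_{\tau a}y_\tau^\top\big),
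$$

$$
\Gamma=g^2\mathbf e\mathbf e^\top+\omega^2\Pi,\qquad M_{j,a}=\omega F+g_jK_{j,a}+16\Gamma,\qquad O_{j,a}=\gamma(I-M_{j,a}).
$$

Each pair $(b_\tau,y_\tau)$ is a damped oscillator with time scale $1/\omega$. Action $a$ in phase $j$ couples every node of depth $j-1$ to its $a$-th child.

A *key* is an element $\sigma\in[A]^k$, and $\mathbf E_\sigma$ averages over a uniform key. An *action string* is $\mathbf a=(j_0;a_0,\dots,a_{t-1})$, with phases $j_s=j_0+s$. Given drift vectors $v^\sigma_{j,a}$, its *response* is $Y^\sigma(\mathbf a)=\langle\mathbf e,m_t\rangle$, where

$$
m_0=0,\qquad m_{s+1}=O_{j_s,a_s}m_s+v^\sigma_{j_s,a_s}.\tag{3}
$$

**Proposition 1.** *There are constants $\omega_0\in(0,1)$ and $C_1$, depending only on $k$, with the following property. If $g\le\omega\le\omega_0$ and $h\le\omega_0\omega$, then there exist drift vectors and a function $Y^0$ of action strings, not depending on the key, such that:*

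1. *$\|O_{j,a}\|\le\gamma$, $\;v^\sigma_{j,\sigma_j}=0$, and $\|v^\sigma_{j,a}\|\le C_1\omega/g$.*
2. *$Y^0$ and $Y^\sigma$ vanish on empty strings. For every string, $|Y^\sigma|\le C_1/h$ and*
$$
\mathbf E_\sigma(Y^\sigma-Y^0)^2\le C_1\Big(\frac1{A\omega^2}+\frac1{A^kh^2}\Big).
$$
3. *If $j_0$ is fixed and $a_1,\dots,a_{t-1}$ are independent, with laws that depend only on their phases, then*
$$
\mathbf E\,Y^0\ge\frac{1-\gamma^t}h\Big(1-\frac{C_1g^2}h-\frac{C_1g^2}{\omega^2}\Big)-C_1.
$$
4. *Every string of length $t$ satisfies*
$$
Y^0\ge\frac{1-\gamma^t}h\Big(1-\frac{C_1g^2}{h\omega}\Big)-C_1.
$$

By part 1, playing the key produces no response. By part 2, any string chosen without the key has nearly the same response for most keys. By parts 3 and 4, that common response reaches order $1/h$ when $g$ is small enough. Independent actions tolerate a larger $g$ than arbitrary ones. This is why stationary policies give the stronger lower bound.

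## 4. A Hard Family of Coherent Problems

The proofs for this section are in Appendix B.

### 4.1 Construction

Let $A=\lfloor n_\mu/k\rfloor$ and $\beta\ge4(k+2)$. Set

$$
\eta=200\,\varepsilon h,\qquad\kappa=\frac{4(k+2)C_1\,\eta\,\omega}{\beta g}.
$$

Our choices of $g$ and $\omega$ will ensure that $\kappa\le1/2$.

**States.** Cut each axis of $\mathbb R^D$ into $L$ intervals of equal standard Gaussian mass, which gives $L^D$ boxes. Let $\mathcal I=[RL^D]$ be a set of *names*, where $L$ and $R$ are large integers. Each phase has a *mask* $\chi_j$, an $R$-to-one map from names to boxes. The *active* states are the triples $(j,i,f)\in[k]\times\mathcal I\times\{\pm1\}$, and $\nu_0$ is uniform on them. We call $f$ the *flag*. There are also three absorbing states $\oplus,\ominus,\bot$.

**Transitions.** The actions are $0,1,\dots,A$. From an active state $(j,i,f)$, action $0$ leads to $\bot$. An action $a\ge1$ has the following effect.

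1. Draw $z\sim\mathcal N(0,I)$ conditioned on the box $\chi_j(i)$.
2. With probability $h$, *exit* to $\oplus$ or $\ominus$, with conditional probabilities $\frac12\pm\frac14\sin\langle\mathbf e,z\rangle$.
3. Otherwise let $z'=O_{j,a}z+\eta v^\sigma_{j,a}+G$, where $G\sim\mathcal N(0,I-O_{j,a}O_{j,a}^\top)$, and move to $(j+1,i',f')$. The name $i'$ is uniform among those that $\chi_{j+1}$ maps to the box of $z'$. The flag $f'$ is an independent sign with mean $\kappa\mathbf 1\{a\ne\sigma_j\}$.

**Costs and expert.** Let $c_1=\mathbf 1_\bot+\mathbf 1_\oplus-\mathbf 1_\ominus$ and $c_2=\mathbf 1_\bot-\mathbf 1_\oplus+\mathbf 1_\ominus$, with $c_{\rm true}=c_1$. The expert always plays $0$.

**Features.** Let $\bar\nu_j$ be the uniform distribution on the active states of phase $j$. For $(j,a)\in[k]\times[A]$, put

$$
\phi_{j,a}=\frac1{1+\gamma}\,\bar\nu_j\otimes\delta_a+\frac\gamma{2(1+\gamma)}\big(\delta_{(\oplus,1)}+\delta_{(\ominus,1)}\big).
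$$

Repeat columns if needed to reach $n_\mu$. The $k+2$ value features are the phase indicators, the flag (extended by zero to absorbing states), and $\mathbf 1_\bot$.

**Proposition 2.** *For every key and every choice of masks, Assumptions 1 and 2 hold, and (2) is equivalent to $\rho_{c_1}(\hat\pi)\le\varepsilon$.*

### 4.2 From Hidden Drift to Query Lower Bounds

**Theorem 1.** *For every integer $k\ge2$ there is $c>0$ such that the following holds. Let $h,\varepsilon,\delta\le c$, $\;n_\mu\ge1/c$ and $\beta\ge4(k+2)$, and write $\bar\beta=\min\{\beta,1/h\}$. Consider a learner that is $(\varepsilon,\delta)$-correct on problems with $n_c=2$ and $n_u=k+2$.*

*(a) If $n_\mu\ge2k\,h^{-2/(k-1)}$ and the output is a stationary policy, then*
$$
N\ge c\,\frac{\bar\beta\,n_\mu\log(1/\delta)}{h^2\varepsilon^2}.
$$

*(b) If $n_\mu\ge2k\,h^{-2/(k-1)}$, then for any kind of output policy*
$$
N\ge c\,\frac{\bar\beta^{4/3}n_\mu\log(1/\delta)}{h^{5/3}\varepsilon^2}.
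$$

*(c) If the learner is one-step, then for any kind of output policy*
$$
N\ge c\,\frac{\beta^2n_\mu\log(1/\delta)}{h^2\varepsilon^2}.
$$

*These bounds hold even if the learner is given $c_{\rm true}$, the expert policy, a dual optimizer and any number of demonstrations.*

In (a), the output may be any stationary policy, not necessarily one of the form $\pi_\theta$. By taking $k$ large, the requirement on $n_\mu$ becomes an arbitrarily small power of the horizon.

The expert in our family is suboptimal, which the theorem of Kamoutsi et al. permits. One can instead take $\pi_E=\pi_A$, so that $\alpha^\star=0$, provided that the learner receives the expert's exact feature expectations in place of its policy and trajectories. These expectations are $(0,0)$ for every key, so the proof is unchanged.

## 5. Algorithm and Finite-Sample Analysis

We now show that linear dependence on $\beta$ is attainable. Only queries are counted, and we make no claim about running time. The proofs are in Appendix C.

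### 5.1 A Multiscale Rollout Estimator

Plain Monte Carlo estimation of the mean advantage $\langle\mu,c-T_\gamma^*V_c^\pi\rangle$ has horizon factor $h^{-3}$. One factor can be saved when $\mu$ is known to be nearly feasible.

**Proposition 3.** *Let $\pi$ be stationary, $\|c\|_\infty\le1$ and $V=V^\pi_c$. Let $\mu\in\Delta_{\mathcal X\times\mathcal A}$ be given, together with $0<\xi\le1$ and $W\ge1$ such that*

$$
\|T_\gamma\mu-\nu_0\|_1\le\xi,\qquad\langle\mu,(c-T_\gamma^*V)^2\rangle\le W/h.
$$

*Then, for $\varepsilon'\in(0,1)$, the quantity $\langle\mu,c-T_\gamma^*V\rangle$ can be estimated to within $\varepsilon'$, with probability $1-\delta'$, from*

$$
\frac W{h^2\varepsilon'^2}\Big(1+\frac{\xi^2}{\varepsilon'^2}\Big)\cdot\operatorname{polylog}\frac{2W}{h\varepsilon'\delta'}
$$

*queries.*

Algorithm 1 uses the value features to enforce the flow constraints only to accuracy $\xi=\varepsilon\sqrt\beta/n_\mu$. Rollouts account for the remaining violation.

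A *barycentric spanner* of a compact set $S\subset\mathbb R^n$ is a basis of its span, chosen from $S$, in which all points of $S$ have coordinates in $[-1,1]$. One always exists (Awerbuch & Kleinberg, 2008).

> **Algorithm 1: Filtered Cutting-Plane LfD**
>
> 1. Set $\xi=\varepsilon\sqrt\beta/n_\mu$. For each $i$, compute an estimate $\hat r_i$ of $\Psi^\top(T_\gamma\phi_i-\nu_0)/\sqrt{n_u}$ with Euclidean error at most $\xi/\beta$.
> 2. Set $S_0=\{\theta\in\Theta:\|\sum_i\theta_i\hat r_i\|\le\xi/\beta\}$.
> 3. For $t=1,\dots,\lceil3n_\mu\log(16/\varepsilon)\rceil$:
>    - Let $\theta_t$ be the centroid of $S_{t-1}$, and let $\pi_t=\pi_{\theta_t}$.
>    - Estimate all differences $\rho_{c_i}(\pi_t)-\rho_{c_i}(\pi_E)$ to within $\varepsilon/8$. Let $\hat\delta_t$ be the largest estimate, attained by the cost $c^{(t)}$.
>    - Define $G_t(\theta)=\langle\mu_\theta,c^{(t)}-T_\gamma^*V^{\pi_t}_{c^{(t)}}\rangle$. Using Proposition 3 with $W=2n_\mu$, estimate $G_t$ to within $\varepsilon/(8n_\mu)$ on a barycentric spanner of $S_{t-1}$. Extend the estimates linearly to $\hat G_t$.
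>    - Set $S_t=\{\theta\in S_{t-1}:\hat G_t(\theta)\le\hat G_t(\theta_t)\}$.
> 4. Return the policy $\pi_t$ with the smallest $\hat\delta_t$.

### 5.2 Sample Complexity

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\le\beta^{-1/2}$. Given $O(\varepsilon^{-2}\log(2n_c/\delta))$ demonstrations of length $O(h^{-1}\log(2/\varepsilon))$, Algorithm 1 makes*

$$
\tilde O\Big(\frac{\beta\,n_\mu^5}{h^2\varepsilon^2}\Big)
$$

*queries and returns a stationary policy with $\delta_{\mathcal C}(\hat\pi)\le\alpha^\star+\varepsilon$ with probability at least $1-\delta$.*

This improves on (1) only when $\beta$ exceeds roughly $n_\mu^4$. Its main role is to show that the exponents in Theorem 1(a) are exact.

**Corollary 1.** *Consider stationary outputs in the range $2\le\beta\le1/h$, $\;\varepsilon\le\beta^{-1/2}$. A query bound $\tilde O(n_\mu^p\beta^ah^{-b}\varepsilon^{-2})$ is attainable for some $p$ if and only if $b\ge2$ and $a+b\ge3$.*

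## A. Proofs of Section 3

We take $\omega_0\le\min\{1/1152,\,1/(36k)\}$ and reduce it once more in Lemma 4. The constants $C$ in this appendix do not depend on $\omega_0$. For $p\in\Delta_{[A]}$, let $K_{j,p}$ and $M_{j,p}$ be the averages of $K_{j,a}$ and $M_{j,a}$ over $a\sim p$. Write $\|z\|_\Gamma^2=z^\top\Gamma z$.

Decompose $z=s\mathbf e+x$ with $x=\Pi z$. Then $z'=(I-M_{j,p})z$ has components

$$
s'=(1-16g^2)s-g\langle q,x\rangle,\qquad x'=Bx+gs\,q,\tag{4}
$$

where $B=\Pi(I-M_{j,p})\Pi$, and $q=\mathbf 1\{j=1\}\sum_ap(a)b_a$ has norm at most $1$. For the transposed matrix, replace $(B,q)$ by $(B^\top,-q)$.

### A.1 Stability

**Lemma 1.** *Every $M=M_{j,p}$ satisfies $\|Mz\|,\|M^\top z\|\le5\|z\|_\Gamma$ and $\|I-M\|\le1$. Every product of $t$ blocks $B$ has norm at most $9(1-\omega/2)^t$. If $Q$ is any product of matrices $I-M_{j,p}$, then*

$$
\|\Pi Q\mathbf e\|,\ \|\Pi Q^\top\mathbf e\|\le18g/\omega.\tag{5}
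$$

*Proof.* We have $F=\Pi+Z$ with $Z=\sum_{\tau\neq\emptyset}(b_\tau-y_\tau)(b_\tau+y_\tau)^\top$. Here $Z^2=0$ and $\|Z\|=2$. Each $K_{j,p}$ is skew-symmetric with norm at most $1$, and it annihilates $\mathbf e$ when $j\ge2$.

The three terms of $Mz$ therefore have norms at most $3\|z\|_\Gamma$, $\|z\|_\Gamma$ and $16\omega\|z\|_\Gamma$. The same holds for $M^\top z$. Since $F+F^\top\succeq0$, we also have $z^\top Mz\ge16\|z\|_\Gamma^2$. Hence

$$
\|(I-M)z\|^2\le\|z\|^2-32\|z\|_\Gamma^2+25\|z\|_\Gamma^2\le\|z\|^2.
$$

On the range of $\Pi$, write $B=(1-\omega)I-\omega Z-E$, where $\|E\|\le\omega/72+16\omega^2\le\omega/36$. The norm $\|x\|_*=\|x\|+4\|Zx\|$ lies between $\|x\|$ and $9\|x\|$. It satisfies

$$
\|Bx\|_*\le(1-\omega)\|x\|_*+\omega\|Zx\|+9\|Ex\|\le(1-\omega/2)\|x\|_*.
$$

This proves the bound on products of blocks, and hence on their transposes. Finally, unroll the second equation of (4), starting from $x=0$ and using $|s|\le1$. This gives (5). ∎

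### A.2 An Almost Conserved Quantity

Given $p_1,\dots,p_k\in\Delta_{[A]}$, define $d=\sum_\tau d_\tau y_\tau$ by

$$
d_\emptyset=1,\qquad d_{\tau a}=\frac{g_j}{k\omega}\,p_j(a)\,d_\tau\quad\text{for }|\tau|=j-1.
$$

**Lemma 2.** *We have $\|\Pi d\|\le g/\omega$. For all vectors $z_1,\dots,z_k$,*

$$
\Big|\sum_{j=1}^k\langle d,M_{j,p_j}z_j\rangle\Big|\le Cg\Big(\max_j\|z_j\|_\Gamma+\max_{i,j}\|z_i-z_j\|\Big).
$$

*Proof.* At each positive depth, the coefficients of $d$ are nonnegative and sum to at most $g/(k\omega)$. Thus $\|\Pi d\|\le g/\omega$ and $\|d\|_\Gamma\le2g$.

We have $F^\top y_\tau=-b_\tau$ for $\tau\ne\emptyset$, and $K_{j,a}^\top y_\tau=b_{\tau a}$ for $|\tau|=j-1$. These matrices annihilate the remaining vectors $y_\tau$. The recursion for $d$ therefore says exactly that $(k\omega F+\sum_jg_jK_{j,p_j})^\top d=0$. So the sum in the statement equals

$$
16k\langle d,\Gamma z_1\rangle+\sum_j\langle M_{j,p_j}^\top d,\,z_j-z_1\rangle.
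$$

Apply the Cauchy–Schwarz inequality and Lemma 1. ∎

**Lemma 3.** *Let $z_t$ result from applying $t$ matrices of the form $I-M_{j,p}$ to $\mathbf e$. Then $\langle\mathbf e,z_t\rangle\ge1-19tg^2/\omega$. If the matrices are $I-M_{j,p_j}$ in cyclic order, starting from any phase, then*

$$
\langle\mathbf e,z_t\rangle\ge1-Ctg^2-Cg^2/\omega^2.
$$

*Proof.* By (4) and (5), one step changes $\langle\mathbf e,z_t\rangle$ by at most $16g^2+18g^2/\omega\le19g^2/\omega$. This is the first claim.

For the second, (5) gives $\|z_t\|_\Gamma\le19g$, so $\|z_{t+1}-z_t\|\le95g$. Lemma 2 then yields $|\langle d,z_{t+k}-z_t\rangle|\le Cg^2$. Also $\langle d,z_0\rangle=1$ and $|\langle d-\mathbf e,z_t\rangle|\le18g^2/\omega^2$. This proves the claim when $k$ divides $t$. The one-step bound covers the fewer than $k$ remaining steps. ∎

### A.3 A Periodic Orbit

Let $\mathcal P_\sigma$ be the span of the basis vectors indexed by the prefixes of $\sigma$, including $\mathbf e$. It is invariant under each $O_{j,\sigma_j}$.

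**Lemma 4.** *There are $U_1,\dots,U_k\in\mathcal P_\sigma$ and $\zeta\in\mathbb R$ such that*

$$
U_{j+1}=O_{j,\sigma_j}U_j+\mathbf e-\zeta y_\sigma\quad\text{for all phases }j,\tag{6}
$$

*with $|\zeta|\le C\omega/g$, $\;\|\Pi U_j\|\le C/g$ and $|\langle\mathbf e,U_j\rangle|\le C$. The numbers $\zeta$ and $s_j=\langle\mathbf e,U_j\rangle$ do not depend on $\sigma$.*

*Proof.* Replace the input in (6) by $\zeta_0\mathbf e-\zeta y_\sigma$. Since $\|O_{j,\sigma_j}\|<1$, there is a unique periodic solution. It lies in $\mathcal P_\sigma$ and is linear in $(\zeta_0,\zeta)$. Choose $(\zeta_0,\zeta)\ne(0,0)$ so that $\langle\mathbf e,U_1\rangle=0$. The restricted recursion is the same for all keys up to relabeling, so one choice serves them all.

Let $S=\max_j|\langle\mathbf e,U_j\rangle|$ and $X=\max_j\|\Pi U_j\|$. Follow the readout coordinate around one cycle, and unroll the other coordinates into the infinite past. By (4) and Lemma 1,

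$$
S\le k(gX+|\zeta_0|),\qquad X\le\frac{18}\omega(gS+|\zeta|).
$$

Because $18kg^2/\omega\le1/2$, it follows that

$$
X\le C\,\frac{g|\zeta_0|+|\zeta|}\omega,\qquad S\le C\Big(|\zeta_0|+\frac g\omega|\zeta|\Big).\tag{7}
$$

In particular, $\|U_j\|_\Gamma$ and $h\|U_j\|$ are at most $C(|\zeta_0|+|\zeta|)$. The same bound then holds for the norms of the increments

$$
U_{j+1}-U_j=-hU_j-\gamma M_{j,\sigma_j}U_j+\zeta_0\mathbf e-\zeta y_\sigma.
$$

Take $d$ for $p_j=\delta_{\sigma_j}$, so that $d_\sigma=72^{1-k}k^{-k}g/\omega$. Pair the increments with $d$ and sum over a cycle. The left side sums to zero, so Lemma 2 and (7) give

$$
\begin{aligned}
kd_\sigma|\zeta|&\le k|\zeta_0|+kh\Big(S+\frac g\omega X\Big)+Cg(|\zeta_0|+|\zeta|)\\
&\le C|\zeta_0|+C\Big(\omega+\frac h\omega\Big)\frac g\omega|\zeta|.
\end{aligned}
$$

Since $\omega+h/\omega\le2\omega_0$, the last term can be absorbed into the left side when $\omega_0$ is small. Thus $|\zeta|\le C(\omega/g)|\zeta_0|$, which forces $\zeta_0\ne0$. Rescale to $\zeta_0=1$ and use (7). ∎

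### A.4 Proof of Proposition 1

Define

$$
v^\sigma_{j,a}=(O_{j,a}-O_{j,\sigma_j})U_j.
$$

Part 1 follows from Lemma 1, the bound $\|O_{j,a}-O_{j,\sigma_j}\|\le2\omega$, and $\|U_j\|\le C/g$.

By (3) and (6), the shifted vector $\tilde m_s=m_s+U_{j_s}$ satisfies

$$
\tilde m_{s+1}=O_{j_s,a_s}\tilde m_s+\mathbf e-\zeta y_\sigma
$$

for *every* action $a_s$, right or wrong. Write $O_{r:t}=O_{j_{t-1},a_{t-1}}\cdots O_{j_r,a_r}$, with $O_{t:t}=I$. Then

$$
m_t=-U_{j_t}+O_{0:t}U_{j_0}+\sum_{r=1}^tO_{r:t}(\mathbf e-\zeta y_\sigma).
$$

Set

$$
Y^0=\sum_{r=1}^t\langle\mathbf e,O_{r:t}\mathbf e\rangle+s_{j_0}\langle\mathbf e,O_{0:t}\mathbf e\rangle-s_{j_t}.\tag{8}
$$

This function does not depend on $\sigma$, vanishes for $t=0$, and has absolute value at most $C/h$. Moreover,

$$
Y^\sigma-Y^0=\langle f_1,U_{j_0}\rangle-\zeta\langle f_2,y_\sigma\rangle,\qquad f_1=\Pi O_{0:t}^\top\mathbf e,\quad f_2=\sum_{r=1}^t\Pi O_{r:t}^\top\mathbf e.
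$$

The vectors $f_1$ and $f_2$ do not depend on $\sigma$. By (5), $\|f_1\|\le18g/\omega$ and $\|f_2\|\le18g/(\omega h)$. With Lemma 4, this gives $|Y^\sigma|\le C/h$.

Each basis vector other than $\mathbf e$ belongs to $\mathcal P_\sigma$ with probability at most $1/A$, and $y_\sigma$ is uniform over $A^k$ orthonormal vectors. Hence

$$
\mathbf E_\sigma\langle f_1,U_{j_0}\rangle^2\le\frac{C\|f_1\|^2}{g^2A}\le\frac C{A\omega^2},\qquad\zeta^2\,\mathbf E_\sigma\langle f_2,y_\sigma\rangle^2\le\frac{\zeta^2\|f_2\|^2}{A^k}\le\frac C{A^kh^2}.
$$

This proves part 2.

The last two terms of (8) are bounded by $C$, and the sum does not involve $a_0$. Under the hypothesis of part 3, $\mathbf E\,O_{r:t}$ is $\gamma^{t-r}$ times a cyclic product of matrices $I-M_{j,p_j}$ for every $r\ge1$. Parts 3 and 4 now follow from the two bounds of Lemma 3 and the inequality $\sum_{r<t}r\gamma^r\le h^{-1}\sum_{r<t}\gamma^r$. ∎

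## B. Proofs of Section 4

### B.1 Proof of Proposition 2

We may merge the weights of repeated columns. Start from $\bar\nu_j$ and play $a\ge1$. Then $z$ is standard Gaussian, so the two exits are equally likely. Given that there is no exit, $z'\sim\mathcal N(\eta v^\sigma_{j,a},I)$. Let $q_{j,a}$ be the resulting law of the next active state.

Put $\beta'=\beta/(4(k+2))\ge1$, so that $\eta\|v^\sigma_{j,a}\|\le\beta'\kappa$. We have $q_{j,\sigma_j}=\bar\nu_{j+1}$. For $a\ne\sigma_j$, the flag has mean $\kappa$ under $q_{j,a}$, and Pinsker's inequality for the two Gaussians gives

$$
\|q_{j,a}-\bar\nu_{j+1}\|_1\le\eta\|v^\sigma_{j,a}\|+\kappa\le(1+\beta')\kappa.
$$

Fix $\theta\in\Theta$. Let $t_j=\sum_a\theta_{j,a}$ and $\iota_j=t_j-\gamma^2t_{j-1}-(1-\gamma^2)/k$. At each of $\oplus$ and $\ominus$, the discounted inflow from active states is $\gamma h/(2(1+\gamma))$. This equals $h$ times the mass of that state, so the flow constraint holds there. It holds trivially at $\bot$. On the active states, direct substitution gives

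$$
(1-\gamma^2)(T_\gamma\mu_\theta-\nu_0)=\sum_j\iota_j\bar\nu_j-\gamma^2\sum_{j,a}\theta_{j,a}(q_{j,a}-\bar\nu_{j+1}).\tag{9}
$$

**Coherence.** Let $u^\circ(j,i,f)=2\operatorname{sgn}(\iota_j)-2(1+\beta')f$, extended by zero. Its pairing with (9) is

$$
2\sum_j|\iota_j|+2\gamma^2(1+\beta')\kappa\sum_{j}\sum_{a\ne\sigma_j}\theta_{j,a},
$$

which is at least twice the $\ell_1$ norm of (9). The coefficient vector of $u^\circ$ has norm at most

$$
2\sqrt{k+(1+\beta')^2}\le4\beta'\sqrt{k+2}=\beta/\sqrt{n_u}.
$$

So for every $\|u\|_\infty\le2$, some multiple $su^\circ$ with $|s|\le1$ has the same pairing with (9) as $u$. This is Assumption 1.

**Realizability.** The expert has $\rho_{c_1}=\rho_{c_2}=\gamma$. Since $c_1+c_2\ge0$, every policy has $\delta_{\mathcal C}\ge-\gamma$. Let $\theta_A$ put weight $1/k$ on each pair $(j,\sigma_j)$. Then (9) vanishes, so $\mu_{\theta_A}$ is an occupancy measure, and both of its costs are zero. Therefore $\alpha^\star=-\gamma$, the policy $\pi_{\theta_A}$ is an apprentice, and (2) reads $\rho_{c_1}(\hat\pi)\le\varepsilon$.

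For $w_A=(\frac12,\frac12)$, both the cost and its optimal value function equal $\mathbf 1_\bot$. This function is a column of $\Psi$, and its coefficient vector lies in $\Lambda$. The pair is dual feasible with objective $-\gamma$, so it is a dual optimizer. ∎

### B.2 Removing the Masks

In addition to queries, allow a *reset* call, which returns a draw from $\nu_0$.

The *ideal oracle* with key $\sigma$ keeps a table of vectors indexed by pairs $(j,i)$. When an active state without an entry is queried, it creates an independent $\mathcal N(0,I)$ entry. It uses the entry as $z$ and performs steps 2 and 3 of the transition, with one change: the name $i'$ is uniform on $\mathcal I$, and $z'$ is stored at $(j+1,i')$. A reset stores a fresh $\mathcal N(0,I)$ vector at the returned pair. Storing always overwrites an earlier entry. Action $0$ and the absorbing states behave as before.

**Lemma 5.** *Fix $n\geq1$ and $\delta'\in(0,1)$. There is $L$ such that the following holds for all large $R$, all keys, and all procedures making at most $n$ calls. The transcript under the ideal oracle is within total variation $\delta'$ of the transcript under the MDP with independent uniformly random masks.*

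*Proof.* Consider an intermediate oracle. It acts like the ideal one, but stores only the box of each vector and redraws $z$ from that box at each query.

To compare it with the MDP, expose the masks only at names that have appeared. At most $2n$ names are exposed. The likelihood of the history depends on the masks only through these names, so the masks remain uniform subject to the exposed values. The box of a newly queried name is thus within $O(n/R)$ of uniform in total variation. Given the box of $z'$, the returned name is unexposed with probability at least $1-2n/R$, and it is then uniform among the unexposed names. The two transcripts can therefore be coupled to agree with probability $1-O(n^2/R)$.

Next, run the intermediate and ideal oracles with the same fresh Gaussian vectors, noise, names, flags and exit times. Since $\|O_{j,a}\|\le1$, the norm of every ideal entry is at most $n\max\|\eta v^\sigma_{j,a}\|$ plus a sum of $2n$ standard Gaussian norms. Hence all entries lie in a ball of radius $r_0$ with probability at least $1-\delta'/4$, where $r_0$ does not depend on $L$, $R$ or the procedure.

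Choose $L$ so that every box meeting the ball of radius $r_0+1$ has diameter at most $\varrho=\delta'/(4n^2)$. Suppose that the transcripts agree for $t$ calls. By induction, using $\|O_{j,a}\|\le1$, each stored box then contains a point within $t\varrho$ of the corresponding ideal entry. The next exit signs can thus be coupled to differ with probability at most $n\varrho$. The total probability of disagreement is at most $\delta'/2+O(n^2/R)$. ∎

Let $\bar\rho^\sigma(\pi)$ be the expected normalized $c_1$-cost of running $\pi$ with the ideal oracle after a reset. Because entries are overwritten, it does not depend on the earlier contents of the table.

**Lemma 6.** *Given an $(\varepsilon,\delta)$-correct learner with budget $N$, there is $L$ such that, for all large $R$ and all keys, its output under the ideal oracle satisfies $\Pr[\bar\rho^\sigma(\hat\pi)>2\varepsilon]\le2\delta$.*

*Proof.* After the learner stops, average the cost of $\hat\pi$ over truncated episodes. By Hoeffding's inequality, a number of calls independent of $L$ and $R$ gives an estimate $\hat\rho$ with error at most $\varepsilon/2$, with probability $1-\delta/4$, under either oracle.

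In the MDP, Proposition 2 gives $\Pr[\hat\rho>3\varepsilon/2]\le5\delta/4$ for every choice of masks. Apply Lemma 5 with $\delta'=\delta/4$ to the learner followed by this evaluation. Under the ideal oracle the same event has probability at most $3\delta/2$. Adding the failure probability of the estimate finishes the proof. ∎

### B.3 Every Policy Fails for Most Keys

Choose a constant $c_0\le\omega_0$ with $C_1c_0^2(1+\omega_0^{-2})\le1/2$. For the three parts of Theorem 1, use the following parameters.

| Part | $\omega$ | $g$ |
|---|---|---|
| (a) | $\omega_0(\bar\beta h)^{1/2}$ | $c_0\sqrt h$ |
| (b) | $\omega_0(\bar\beta h)^{2/3}$ | $c_0\sqrt{h\omega}$ |
| (c) | $h/\omega_0$ | $c_0\sqrt{h\omega}$ |

For small $h$, all three choices satisfy the hypotheses of Proposition 1. In each case $\omega/g\le C/\sqrt h$, so $\kappa\le C\varepsilon\sqrt h\le1/2$.

We will use the following consequence of the $\chi^2$ bound. If two random signs have means $m,m'\in[-\frac12,\frac12]$, their Kullback–Leibler divergence is at most $\frac43(m-m')^2$.

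**Lemma 7.** *Let $h$, $\varepsilon$ and $1/A$ be small enough in terms of $k$. Fix a policy $\pi$, assumed stationary in case (a). Then $\bar\rho^\sigma(\pi)>2\varepsilon$ for at least half of the keys.*

*Proof.* Action $0$ incurs the maximal cost at all later times. Replacing it by action $1$ cannot increase the cost for any key, and it preserves stationarity. So assume that $\pi$ never plays $0$.

Under the ideal oracle, the exit time is geometric and independent of the rest of the process. Until then, the policy sees only phases, uniform names and flags, all of which are independent of the Gaussian variables. Let $\mathbf a_t$ be the string of its first $t$ actions when exits are suppressed. Given $\mathbf a_t$, the current entry has law $\mathcal N(\eta m_t,I)$.

An exit at time $t$ has probability $h\gamma^t$ and contributes $\pm\gamma^{t+1}$. Also, $\mathbf E\sin(G+m)=e^{-1/2}\sin m$ for a standard normal $G$. Therefore

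$$
2\sqrt e\,\bar\rho^\sigma(\pi)=\sum_{t\ge0}w_t\,\mathbf E^\sigma\sin\big(\eta Y^\sigma(\mathbf a_t)\big),\qquad w_t=h\gamma^{2t+1},
$$

where $\mathbf E^\sigma$ refers to the law of the string under the key $\sigma$.

Let $\mathbf E^0$ refer to its law when every flag after the initial one has mean $\kappa$. This law does not depend on $\sigma$. By the chain rule and Pinsker's inequality, the two laws of $\mathbf a_t$ are within total variation $\kappa\sqrt t$. Since $|\eta Y^\sigma|\le C\varepsilon$,

$$
\mathbf E^\sigma\sin(\eta Y^\sigma)\ge\eta\,\mathbf E^0Y^0-\eta\,\mathbf E^0|Y^\sigma-Y^0|-C\varepsilon^3-C\varepsilon\kappa\sqrt t.
$$

If $\pi$ is stationary, then under $\mathbf E^0$, given $j_0$, the actions $a_1,a_2,\dots$ are independent with phase-dependent laws. Use part 3 of Proposition 1 in case (a), and part 4 otherwise. In all cases,

$$
\mathbf E^0Y^0(\mathbf a_t)\ge\frac{1-\gamma^t}{2h}-C.
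$$

The weights satisfy $\sum_tw_t\le1$ and $\sum_tw_t\sqrt t\le h^{-1/2}$. For small $h$ they also satisfy

$$
\sum_tw_t(1-\gamma^t)=\frac{\gamma^3}{(1+\gamma)(1+\gamma+\gamma^2)}\ge\frac17.
$$

Combining these estimates with $\kappa\le C\varepsilon\sqrt h$ gives

$$
2\sqrt e\,\bar\rho^\sigma(\pi)\ge14\varepsilon-C\varepsilon(h+\varepsilon)-\mathcal R(\sigma),\qquad\mathcal R(\sigma)=\eta\sum_tw_t\,\mathbf E^0|Y^\sigma-Y^0|.
$$

Part 2 of Proposition 1 and $\omega\ge h$ give $\mathbf E_\sigma\mathcal R(\sigma)\le C\varepsilon/\sqrt A$. By Markov's inequality, $\mathcal R(\sigma)\le\varepsilon$ for at least half of the keys. For those keys the lower bound is at least $12\varepsilon$, which exceeds $4\sqrt e\,\varepsilon$. ∎

### B.4 Proof of Theorem 1

The costs, features, expert, dual optimizer and law of the demonstrations are the same for all keys and masks. Giving them to the learner therefore changes nothing below. Choose $L$ and $R$ as in Lemma 6, with $|\mathcal I|\ge N\beta^2/h$.

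**A reference experiment.** Every entry of the ideal table has the form $z^\circ+\eta m$. Here $m$ is given by (3) for the action string $\mathbf a$ that leads to the entry from a fresh one. The noise part $z^\circ$ evolves by $z^\circ\mapsto O_{j,a}z^\circ+G$, which does not involve the key.

Define a reference oracle that keeps the same records $(z^\circ,\mathbf a)$. Its exit signs have mean $\frac12\sin(\langle\mathbf e,z^\circ\rangle+\eta Y^0(\mathbf a))$, and every flag produced by a query has mean $\kappa$.

Draw $\sigma$ uniformly. Let $\mathbb Q_1$ be the joint law of $\sigma$ and the complete history under the ideal oracle, including the noise parts and the learner's randomness. Let $\mathbb Q_0$ be the corresponding law under the reference oracle. Under $\mathbb Q_0$, the key is independent of the history.

**The information required.** The event $\{\bar\rho^\sigma(\hat\pi)>2\varepsilon\}$ has probability at least $1/2$ under $\mathbb Q_0$, by Lemma 7. It has probability at most $2\delta$ under $\mathbb Q_1$, by Lemma 6. For $\delta\le1/64$, data processing gives

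$$
\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\ge\tfrac12\log\tfrac1{2\delta}-\log2\ge\tfrac14\log\tfrac1\delta.\tag{10}
$$

**The information in one query.** Given the past and the noise parts, the two oracles differ only in the flag and in the exit sign. Average over the key under $\mathbb Q_0$. The flag laws differ only when $a=\sigma_j$, so the flag contributes at most $C\kappa^2/A$. An exit occurs with probability $h$, so its sign contributes at most $h\eta^2\,\mathbf E_\sigma(Y^\sigma-Y^0)^2$.

In (a) and (b), we have $A\ge n_\mu/(2k)$, and hence $A^{k-1}\ge h^{-2}$. Part 2 of Proposition 1 and the chain rule then yield

$$
\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\frac{CN\eta^2}A\Big(\frac{\omega^2}{g^2\beta^2}+\frac h{\omega^2}\Big).
$$

The bracket is at most $C/\bar\beta$ in case (a), and at most $C\bar\beta^{-4/3}h^{-1/3}$ in case (b). Comparing with (10) and substituting $\eta=200\varepsilon h$ proves both parts.

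In (c), every queried active state has a fresh uniform name. Its string is therefore nonempty with probability at most $N/|\mathcal I|\le h/\beta^2$. For an empty string, $Y^\sigma=Y^0=0$. For any other string, the exit sign contributes at most $C\eta^2/(Ah)$. Since $\omega/g\le C$ in this case,

$$
\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\frac{CN\eta^2}{A\beta^2}.
$$

Together with (10), this proves (c). ∎

## C. Proofs of Section 5

To sample $V^\pi_c(x)$ without bias, run $\pi$ from $x$, stop at time $t$ with probability $h\gamma^t$, and return $c(x_t,a_t)$. With high probability, all such runs below have length $h^{-1}$ times a logarithmic factor. We abort otherwise, which keeps the query budget deterministic.

### C.1 Proof of Proposition 3

Let $\nu$ be the state marginal of $\mu$. Let $Q$ be the Markov kernel that follows $\pi_\mu$ with probability $\gamma$ and restarts from $\nu_0$ with probability $h$. Then $\nu Q-\nu=-h(T_\gamma\mu-\nu_0)$, so

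$$
\|\nu Q^\ell-\nu\|_1\le\ell h\xi.\tag{11}
$$

Put $D_\ell=Q^\ell V-V$, so that $|D_\ell|\le2$ and $D_{2\ell}=D_\ell+Q^\ell D_\ell$. The target equals $\langle\mu,c\rangle-\langle\nu_0,V\rangle+\langle\nu,D_1\rangle/h$. With $J=\lceil\log_2(1/h)\rceil$, telescoping gives

$$
\frac{\langle\nu,D_1\rangle}h=\frac{\langle\nu,D_{2^J}\rangle}{2^Jh}+\sum_{\ell=1,2,4,\dots,2^{J-1}}\frac{\langle\nu-\nu Q^\ell,D_\ell\rangle}{2\ell h}.\tag{12}
$$

The number $\langle\mu,c\rangle$ is known. Plain Monte Carlo estimates $\langle\nu_0,V\rangle$ and the first term of (12) to within $\varepsilon'/4$ each, using $1/(h\varepsilon'^2)$ queries up to logarithms. It remains to estimate the sum.

**Second moments.** Let $a_\ell=\langle\nu,D_\ell^2\rangle^{1/2}$. The value $D_1(x)$ differs by at most $2h$ from the $\pi_\mu$-average of $h(c-T_\gamma^*V)(x,\cdot)$. Hence $a_1\le3\sqrt{Wh}$.

By (11), $\langle\nu Q^\ell,D_\ell^2\rangle\le a_\ell^2+4\ell h$. Jensen's inequality and the triangle inequality then give $a_{2\ell}\le2a_\ell+2\sqrt{\ell h}$. Dividing by $2\ell$ and summing over the dyadic scales shows that $a_\ell\le7\ell\sqrt{Wh}$. Thus $D_\ell$ has second moment at most $53W\ell^2h$ under both $\nu$ and $\nu Q^\ell$.

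**Thresholding.** Let $\vartheta=\min\{1,\varepsilon'/(4J\xi)\}$. At a state $x$, let $\hat D$ be the average of $O(\vartheta^{-2}\log(2/h))$ unbiased samples of $D_\ell(x)$, so that $|\hat D-D_\ell(x)|\le\vartheta$ with probability at least $1-h$. Define

$$
\tilde D(x)=\hat D\,\mathbf 1\{|\hat D|>2\vartheta\}.
$$

When $\hat D$ is accurate and passes the threshold, $|\hat D|\le2|D_\ell(x)|$. So for every $x$,

$$
|\mathbf E\tilde D(x)-D_\ell(x)|\le2\vartheta,\qquad\mathbf E\tilde D(x)^2\le4D_\ell(x)^2+4h.
$$

By (11), replacing $D_\ell$ with $\mathbf E\tilde D$ changes the corresponding term of (12) by at most $\xi\vartheta\le\varepsilon'/(4J)$.

Under each of $\nu$ and $\nu Q^\ell$, the variable $\tilde D$ is bounded by $2$ and has second moment $O(W\ell^2h)$. By Bernstein's inequality, $W/(h\varepsilon'^2)$ independent copies, up to logarithms, estimate its mean to within $\ell h\varepsilon'/(4J)$. This adds an error of at most $\varepsilon'/(4J)$ per scale. Each copy costs $1/(h\vartheta^2)$ queries up to logarithms. Summing the errors and the costs over the $J$ scales proves the claim. ∎

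### C.2 Proof of Theorem 2

Write $n=n_\mu$. Divide the failure probability among all estimates, and work on the event that each has its stated accuracy. We check below that Proposition 3 applies whenever the earlier estimates have succeeded.

**The filter.** Let $\psi_x$ be the row of $\Psi$ at $x$. For $(x,a)\sim\phi_i$ and $y\sim P(\cdot|x,a)$, the vector $(\psi_x-\gamma\psi_y)/(h\sqrt{n_u})$ has mean $\Psi^\top T_\gamma\phi_i/\sqrt{n_u}$ and norm at most $2/h$. By a second-moment bound and the bounded-differences inequality, step 1 needs

$$
\tilde O\Big(\frac{n\beta^2}{h^2\xi^2}\Big)=\tilde O\Big(\frac{n^3\beta}{h^2\varepsilon^2}\Big)
$$

queries. Since $T_\gamma\mu_{\theta_A}=\nu_0$, we have $\theta_A\in S_0$. For $\theta\in S_0$, apply Assumption 1 to twice the sign of the flow violation. This gives

$$
\|T_\gamma\mu_\theta-\nu_0\|_1\le\frac\beta{2\sqrt{n_u}}\|\Psi^\top(T_\gamma\mu_\theta-\nu_0)\|\le\xi\le1.\tag{13}
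$$

**The variance condition.** Fix $t$, and write $c=c^{(t)}$, $V=V_c^{\pi_t}$ and $q=hc+\gamma PV$. The $\pi_t$-average of $q(x,\cdot)$ is $V(x)$, and Jensen's inequality gives $q^2\le hc^2+\gamma PV^2$. Using (13),

$$
h^2\langle\mu_{\theta_t},(c-T_\gamma^*V)^2\rangle=\langle\mu_{\theta_t},q^2-V^2\rangle\le h-h\langle T_\gamma\mu_{\theta_t},V^2\rangle\le2h.
$$

Next, every $\theta\in S_{t-1}$ satisfies $\theta\le n\theta_t$ coordinatewise. To see this, let $r\le n-1$ be the dimension of $S_{t-1}$. For $s\in[0,1]$, the subset $s\theta+(1-s)S_{t-1}$ has relative volume $(1-s)^r$, and all of its points dominate $s\theta$. Integrating over $s$ gives $\theta_t\ge\theta/(r+1)$.

Consequently $\mu_\theta\le n\mu_{\theta_t}$, and Proposition 3 applies with $W=2n$. The spanner property then gives $|\hat G_t-G_t|\le\varepsilon/8$ on $S_{t-1}$.

**The cuts.** The Bellman equation gives $G_t(\theta_t)=0$. Feasibility of $\mu_{\theta_A}$ gives $G_t(\theta_A)=\rho_{c^{(t)}}(\pi_A)-\rho_{c^{(t)}}(\pi_t)$. By (13), $|G_t|\le3$ on $S_0$.

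Suppose that every iterate has $\delta_{\mathcal C}(\pi_t)>\alpha^\star+3\varepsilon/4$. The cost $c^{(t)}$ attains this maximum to within $\varepsilon/4$, so $G_t(\theta_A)<-\varepsilon/2$. On the set

$$
S'=(1-\varepsilon/16)\theta_A+(\varepsilon/16)S_0
$$

we then have $G_t<-\varepsilon/4$. By induction, $\hat G_t<\hat G_t(\theta_t)$ on $S'$ and $S'\subseteq S_t$ for all $t$.

In particular, every cut is a proper cut through the centroid. By Grünbaum's theorem (1960), such a cut retains at most a fraction $1-1/e$ of the volume, measured in the affine hull of $S_0$. But $S'$ has relative volume at least $(\varepsilon/16)^n$, which is impossible after $3n\log(16/\varepsilon)$ cuts.

Hence some iterate has $\delta_{\mathcal C}\le\alpha^\star+3\varepsilon/4$. Selecting by $\hat\delta_t$ loses at most a further $\varepsilon/4$.

**The count.** There are $\tilde O(n^2)$ calls to Proposition 3, with $W=2n$, $\varepsilon'=\varepsilon/(8n)$ and $\xi^2/\varepsilon'^2=64\beta$. Together they use $\tilde O(n^5\beta/(h^2\varepsilon^2))$ queries, which dominates the filter and the policy evaluations. By Hoeffding's inequality, the stated demonstrations estimate all the expert's costs to within $\varepsilon/16$. ∎

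### C.3 Proof of Corollary 1

If $b\ge2$ and $a+b\ge3$, then $\beta h^{-2}\le\beta^ah^{-b}$ at $\beta=1$ and at $\beta=1/h$. The logarithms of both sides are affine in $\log\beta$, so the inequality holds in between, and Theorem 2 applies.

Conversely, fix $p\ge1$ and $k$, and fix $\delta$ small. Take $n_\mu=\lceil2kh^{-2/(k-1)}\rceil$ and $\varepsilon=\sqrt h$, and let $h\to0$. Theorem 1(a) with $\beta=4(k+2)$ forces $b\ge2-2p/(k-1)$. With $\beta=1/h$, it forces $a+b\ge3-2p/(k-1)$. Now let $k\to\infty$. ∎

## D. Future Directions

- *Joint dependence on $n_\mu$ and $\beta$.* For stationary outputs, the bounds match in $n_\mu$ when $\beta$ is fixed, and they match in $\beta$ up to a power of $n_\mu$. We do not know whether $\tilde O(\beta n_\mu h^{-2}\varepsilon^{-2})$ is attainable when both grow.
- *History-dependent outputs.* For fixed $\beta$, the optimal horizon exponent lies between $5/3$ and $2$. Our proof of the larger exponent uses stationarity through Lemma 3.
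- *Other hypotheses.* Our family uses two costs, and its value features represent the optimal value function of $c_{w_A}$ but not that of $c_{\rm true}$. The lower bounds therefore do not cover coherent forward RL with a realizable optimal value function. They also do not cover the other guarantee of Kamoutsi et al., whose features must represent the value functions of suboptimal policies.
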